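\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\ev}{{\mathrm{ev}}}
\newcommand{\od}{{\mathrm{od}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Faster Change of Basis by Composition\\ with a Fixed Power Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known bound for composing power series at precision $n$ is the cost of $O(\log n)$ polynomial multiplications. We improve it, in characteristic zero, when the inner series is fixed. After a quasi-linear precomputation that depends only on this series, which is arbitrary, each composition takes $O(n\log^{5/3}n\,(\log\log n)^{1/3})$ operations over fields with roots of unity of all $2$-power orders, and $O(n\log^{7/4}n\log\log n)$ operations over all other fields. No precomputation is needed for inner series built from algebraic series, exponentials and logarithms by composition and reversion. We deduce the same bounds for conversions between polynomial bases: with precomputation for every Sheffer sequence, and without it for the Bell, Abel, Poisson--Charlier, Meixner and Krawtchouk polynomials, among others.
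\end{abstract}

\noindent{\bf Keywords:} Fast algorithms, power series composition, basis conversion, Sheffer sequences.

\section{Introduction}

Inverses, roots, exponentials and logarithms of power series all cost a constant number of polynomial multiplications. Composition is still an exception: the best algorithm, due to Kinoshita and Li~\cite{KL}, uses a logarithmic number of them. Bostan, Salvy and Schost~\cite{BSS} showed that many conversions between polynomial bases reduce to composition, and the same logarithmic factor appears in their main theorem.

In a basis conversion, the inner series is determined by the basis and only the outer polynomial varies. We show that the logarithmic factor can be reduced in this situation.

\smallskip\noindent{\bf Composition.}
Let $\K$ be a field of characteristic zero and let $\K[x]_n$ be the space of polynomials of degree less than $n$. For $g\in\K[[x]]$, we study the linear map
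\[
\Eval_n(.,g):\ A\in\K[x]_n\ \mapsto\ A(g)\bmod x^n\in\K[x]_n .
\]
Costs are numbers of operations in $\K$, and logarithms in cost bounds are in base $2$. Let $\M$ be a multiplication time as in \cite[Chap.~8]{GG}; thus $\mu(n)=\M(n)/n\ge1$ is non-decreasing and $\M(O(n))=O(\M(n))$. We distinguish two cases.
\begin{itemize}
\item If $\K$ contains primitive roots of unity of all $2$-power orders, we set $\kappa=3$, and we take $\mu(n)=O(\log n)$.
\item Otherwise we set $\kappa=4$, and we take $\mu(n)=O(\log n\log\log n)$, as allowed by~\cite{CK}.
\end{itemize}
Our results are expressed with the function
\[
\C(n)=\M(n)\log n\,\Big(\frac{\log 2\mu(n)}{\mu(n)}\Big)^{1/\kappa}
=\begin{cases}
O\big(n\log^{5/3}n\,(\log\log n)^{1/3}\big)&\text{if }\kappa=3,\\[1mm]
O\big(n\log^{7/4}n\,\log\log n\big)&\text{if }\kappa=4.
\end{cases}
\]
For every known multiplication algorithm, $\C(n)$ is smaller than $\M(n)\log n$ by a power of $\log n$.

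In \S\ref{sec:comp} we prove that, for \emph{every} series $g$, the map $\Eval_n(.,g)$ can be applied in $O(\C(n))$ operations, after a precomputation of $O(n\log^{7/3}n\log\log n)$ operations on $g\bmod x^n$. Counting all precomputations, $\nu\ge2$ compositions with the same $g$ cost
\begin{equation}\label{eq:batch}
O\big(\sqrt{\nu\log\nu}\;\M(n)\log n+\nu\,\C(n)\big).
\end{equation}
We then exhibit a class of \emph{fast} series, for which one composition costs $O(\C(n))$ with no precomputation. It contains all algebraic series and all series output by the composition sequences of~\cite{BSS}, and it is closed under composition and reversion. For a single composition with an arbitrary series and no precomputation, we do not improve on~\cite{KL}.

\smallskip\noindent{\bf Bivariate problems.}
For $\F=\sum F_{i,j}x^it^j$, let $\Eval_n(.,\F,t)$ be the map with matrix $[F_{i,j}]_{i,j<n}$. The main theorem of~\cite{BSS} concerns
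\[
\F=u(x)\,v(t)\,f\big(g(x)h(t)\big),
\]
under non-degeneracy conditions recalled in Theorem~\ref{thm:main}, when $g$ and $h$ are given by composition sequences. Apart from the expansion of $f$, $u$ and $v$, it computes this map and its inverse in $O(\M(n))$ operations if the sequences contain no exponential or logarithm, and in $O(\M(n)\log n)$ operations otherwise. By~\cite{KL}, the second bound holds for all $g$ and $h$.

In \S\ref{sec:basis} we replace $\M(n)\log n$ by $\C(n)$. This holds without precomputation when $g$ and $h$ are fast, hence in every case covered by~\cite{BSS}. It holds after precomputation for arbitrary $g$ and $h$.

\smallskip\noindent{\bf Change of basis.}
Consequently, every Sheffer sequence admits conversions of cost $O(\C(n))$ from and to the monomial basis, after precomputation. In \S\ref{sec:app} we reach this cost without precomputation for the ten families that have cost $O(\M(n)\log n)$ in \cite[Table~4]{BSS}, and for the Abel and Gould polynomials.

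\smallskip\noindent{\bf Transposition.}
Our algorithms are \emph{linear programs}: straight-line programs that add, subtract, and multiply by stored constants. The \emph{length} of a program is its number of operations. To \emph{prepare} a program is to compute its constants. By the transposition principle \cite[Thm.~13.20]{BCS}, a program of length $\ell$ for a map $\K^n\to\K^n$ yields a program of length $\ell+O(n)$ for the transposed map, with the same constants.

\smallskip\noindent{\bf Previous work.}
Before~\cite{KL}, the bound $O(\M(n)\log n)$ was known for polynomials $g$ of fixed degree~\cite{BK}, for algebraic $g$~\cite{Hoe02}, and for exponentials and logarithms~\cite{Ger,BSS}. Over $\mathbb{C}$, it was recently shown that $\M(n)=O(n\log^{1-\delta}n)$ for a small $\delta>0$~\cite{OAI}, and one can take $\delta=0.003$~\cite{YL}. With this value, the bound of~\cite{KL} becomes $O(n\log^{1.997}n)$, while $\C(n)=O(n\log^{1.665}n)$. Our proofs treat multiplication as a black box and do not use these two results.

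Our starting point is the method of Kinoshita and Li, which builds on the Graeffe iteration of Bostan and Mori~\cite{BM}. Like them, we pass through $\log n$ bivariate representations of size $n$. Rewriting a bivariate polynomial by means of precomputed relations also underlies the amortized algorithms of~\cite{NRS,HL}. Keeping data in evaluated form across several products is van der Hoeven's FFT trading~\cite{Hoe10}, by which he gained a factor $\log\log n$ for Chinese remaindering with fixed moduli~\cite{Hoe16}. An extra variable that records degrees is used for truncated products in~\cite{LS}.

Our contribution is a way to perform $D$ consecutive steps of a composition in evaluated form, with an overhead polynomial in $D$. There are two obstacles: degrees grow, and truncation modulo $x^n$ cannot be done on values. We remove the first by working with a set of monomials that is $D$ times larger than necessary, which allows multipliers of small degree. We remove the second by an approximate valuation counter with $D$ states.

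\smallskip\noindent{\bf Note on the base field.}
The characteristic is zero throughout. When $\kappa=3$, the roots of unity are assumed to be available as constants.

\section{Composition}\label{sec:comp}

Let $D_0=D_0(n)$ be the largest power of two $D\ge2$ such that $D^\kappa\log D\le\mu(n)$, with $D_0=2$ if there is none. Our assumptions on $\mu$ give
\begin{equation}\label{eq:D0}
D_0^\kappa\log D_0=O(\mu(n)),\qquad
\C(n)=\Theta\Big(\frac{\M(n)\log n}{D_0}\Big),\qquad
D_0^3\log D_0=O(\log n).
\end{equation}
The function $\C(n)/n$ is non-decreasing, and $\C(O(n))=O(\C(n))$. We assume that $n$ is large enough for $D_0\le\log n$ to hold.

\subsection{Basic subroutines}\label{ssec:basic}

We use the following classical facts. Each linear map below has a linear program whose length and preparation cost satisfy the stated bound.

\smallskip\noindent{\bf Univariate operations.}
The maps $\Mul_n(.,P):A\mapsto AP\bmod x^n$ and $\Shift_a:A\mapsto A(x+a)$ on $\K[x]_n$ cost $O(\M(n))$. So do inverses, exponentials, logarithms, roots, and powers of exponent $O(n)$ of series at precision $n$; see \cite[\S2.1]{BSS}. The reversal $\Rev_n:A\mapsto x^{n-1}A(1/x)$ is free.

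\smallskip\noindent{\bf Bivariate operations.}
In $(\K[X]/(X^a))[T]$, multiplication and division by a monic polynomial cost $O(\M(ab))$ in degree $O(b)$ \cite[Chap.~8, 9]{GG}.

Evaluation and interpolation at $a$ distinct points in geometric progression cost $O(\M(a))$~\cite{BS}. Hence, for polynomials of degrees less than $a$ and $b$ in two variables, evaluation and interpolation on an $a\times b$ grid of such points cost $O(\M(ab))$.

\smallskip\noindent{\bf Hensel lifting.}
Let $\phi\in(\K[X]/(X^a))[T]$ be monic of degree $2b$, with $a$ a power of two. Suppose that we know, modulo $X$, monic polynomials $\phi_1,\phi_2$ of degree $b$ and polynomials $\sigma_1,\sigma_2$ of degree less than $b$, such that
\begin{equation}\label{eq:hensel}
\phi=\phi_1\phi_2,\qquad \sigma_1\phi_1+\sigma_2\phi_2=1 .
\end{equation}
Then they can be lifted, with the same constraints, so that \eqref{eq:hensel} holds modulo $X^a$. Each doubling of the precision takes $O(1)$ multiplications and divisions \cite[Alg.~15.10]{GG}, so the total cost is $O(\M(ab))$.

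\subsection{Relations}\label{ssec:rel}

In \S\S\ref{ssec:rel}--\ref{ssec:cost} we take $n=2^L$ and write
\[
R=\K[x]/(x^n),\qquad \gamma=1+g-g(0)\in R .
\]

\begin{definition}
Let $0\le k,l\le L$ and $b=n/2^k$. A \emph{$(k,l)$-relation} is a polynomial $\chi\in(\K[X]/(X^{2^k}))[T]$, monic of degree $b$, such that
\[
\chi\equiv(T-1)^b\pmod X\qquad\text{and}\qquad \chi\big(x^b,\gamma^{2^l}\big)=0\ \text{ in }R.
\]
\end{definition}

The substitution $X\mapsto x^b$ is well defined because $b2^k=n$. The polynomial $T-\gamma^n$, with $X=x$, is an $(L,L)$-relation.

\begin{lemma}\label{lem:rel}
Let $k\ge1$ and $b=n/2^k$. Each of the following computations takes $O(\M(n))$ operations.
\begin{enumerate}
\item[(i)] From a $(k,l)$-relation, compute a $(k-1,l)$-relation.
\item[(ii)] From a $(k,l+1)$-relation, compute a $(k,l)$-relation and a polynomial $\rho\in(\K[X]/(X^{2^k}))[T]$ of degree at most $b$ such that $\rho(x^b,\gamma^{2^{l+1}})=\gamma^{2^l}$ in $R$.
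\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be the given relation. For (i), the product $\chi(X,T)\chi(-X,T)$ is even in $X$. Write it as $\tilde\chi(X^2,T)$; then $\tilde\chi$ is a $(k-1,l)$-relation.

For (ii), let $\phi=\chi(X,T^2)$, so that $\phi\equiv(T-1)^b(T+1)^b$ modulo $X$. A B\'ezout identity for these two factors is found in $O(\M(b))$ operations, by inverting $(T+1)^b$ as a series in $T-1$ and performing one division. Hensel lifting then gives \eqref{eq:hensel} modulo $X^{2^k}$, with $\phi_1\equiv(T-1)^b$ and $\phi_2\equiv(T+1)^b$ modulo $X$.

Substitute $X=x^b$ and put $Y=\gamma^{2^l}$. We have $\phi(Y)=\phi(-Y)=0$ in $R$. Since $Y\equiv1$ modulo $x$, the elements $\phi_2(Y)$ and $\phi_1(-Y)$ are units of $R$. Therefore $\phi_1(Y)=0$ and $\phi_2(-Y)=0$. In particular, $\phi_1$ is a $(k,l)$-relation.

The polynomial $\varepsilon=\sigma_2\phi_2$ has degree less than $2b$, and it satisfies $\varepsilon(Y)=1$ and $\varepsilon(-Y)=0$. Define $\rho$ by
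\[
\rho(T^2)=T\big(\varepsilon(T)-\varepsilon(-T)\big).
\]
Then $\deg\rho\le b$ and $\rho(Y^2)=Y$.
\end{proof}

\subsection{Phases}\label{ssec:phase}

The \emph{value} of a polynomial $P\in\K[x,y]$ is $P(x,\gamma)\in R$. For $0\le s\le L$, consider the $n$-dimensional space
\[
V_s=\big\{P\in\K[x^{n/2^s},\,y^{2^s}]\ :\ \deg_xP<n,\ \deg_yP<n\big\}.
\]
Thus $V_0=\K[y]_n$ and $V_L=\K[x]_n$. The polynomial $A(y-1+g(0))\in V_0$ has value $A(g)$. To compute $\Eval_n(A,g)$, it therefore suffices to find an element of $V_L$ with the same value.

Fix $D=2^d$ with $2\le D\le D_0$. We cut the indices $0\le l<L$ into $O(L/D)$ \emph{phases}. A phase is an interval $s\le l<s'$, where $s$ is a multiple of $D$ and $s'=\min(s+D,L)$. Its task is to map $V_s$ to $V_{s'}$ while preserving values. For $l$ in this phase, set
\[
k(l)=\min(l+d,\,s'),\qquad b_l=n/2^{k(l)} .
\]
The function $k$ is non-decreasing on $\{0,\dots,L-1\}$. It satisfies $l+1\le k(l)\le l+d$ and $k(s'-1)=s'$.

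\smallskip\noindent{\bf Multipliers.}
Put $k(L)=L$ and start from the $(L,L)$-relation. For $l=L-1,\dots,0$, apply Lemma~\ref{lem:rel}(i) to the current $(k(l+1),l+1)$-relation until a $(k(l),l+1)$-relation is reached, then apply Lemma~\ref{lem:rel}(ii). This takes at most $2L$ steps, hence $O(\M(n)L)$ operations. We keep the $(s',s')$-relation that appears for $l=s'-1$ in each phase.

We also keep the polynomial $\rho$ found for each $l$, and substitute $X=x^{b_l}$ and $T=y^{2^{l+1}}$ in it. This gives a polynomial
\[
\rho_l\in\K[x^{b_l},y^{2^{l+1}}],\qquad \deg_x\rho_l<n,
\]
whose value is $\gamma^{2^l}$. Its degree in $y$ is small:
\begin{equation}\label{eq:degy}
\deg_y\rho_l\le 2^{l+1}b_l=n\max\big(2/D,\ 2^{l+1-s'}\big),
\qquad\text{so that}\qquad
\sum_{s\le l<s'}\deg_y\rho_l\le4n .
\end{equation}

\smallskip\noindent{\bf The counter.}
Let $\delta=n/D$. For $0\le i<n$, let $w(i)=0$ if $i<\delta$, and otherwise let $w(i)$ be the largest power of two not exceeding $i/\delta$. The function $w$ takes $d+1$ values, and
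\begin{equation}\label{eq:w}
\delta\,w(i)\le i<\delta\,(2w(i)+1).
\end{equation}
Let $\hat\rho_l\in\K[x,y,z]$ be obtained from $\rho_l$ by replacing each monomial $x^iy^j$ with $x^iy^jz^{w(i)}$.

\smallskip\noindent{\bf The recurrence.}
Given $P\in V_s$, put $H_s=P$. For $s\le l<s'$, the polynomial $H_l$ lies in $\K[x^{b_l},y^{2^l},z]$. Write it as $H_l=H_l^\ev+y^{2^l}H_l^\od$, with $H_l^\ev$ and $H_l^\od$ in $\K[x^{b_l},y^{2^{l+1}},z]$, and set
\begin{equation}\label{eq:rec}
H_{l+1}=\big(H_l^\ev+\hat\rho_l\,H_l^\od\big)\bmod z^D .
\end{equation}
Finally, let $G=H_{s'}(x,y,1)$.

\begin{lemma}\label{lem:deg}
The polynomial $G$ lies in $\K[x^{n/2^{s'}},y^{2^{s'}}]$ and has the same value as $P$. Moreover, $\deg_xG<4n$ and $\deg_yG<5n$.
\end{lemma}

\begin{proof}
The first claim follows from $k(s'-1)=s'$, and the bound on $\deg_yG$ follows from \eqref{eq:degy}.

By \eqref{eq:w} and induction on $l$, every monomial $x^iy^jz^e$ of $H_l$ satisfies
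\[
\delta e\le i<n+\delta\,(2e+l-s).
\]
The same induction shows that this holds before the truncation in \eqref{eq:rec} as well. In $H_{s'}$ we have $e<D$ and $s'-s\le D$, whence $i<n+3\delta D=4n$.

At $z=1$, replacing $y^{2^l}$ by $\hat\rho_l$ does not change the value. The monomials discarded in \eqref{eq:rec} have $e\ge D$, hence $i\ge n$, so their value is zero.
\end{proof}

\subsection{Cost of the algorithm}\label{ssec:cost}

The next lemma contains the saving: a whole phase costs no more than a constant number of multiplications.

\begin{lemma}\label{lem:phase}
The map $P\mapsto G$ has a linear program of length $O(\M(n))$. Given the $\rho_l$, this program can be prepared in $O(D^2\log D\;\M(n))$ operations.
\end{lemma}

\begin{proof}
Put $S=s'-s\le D$, $\xi=x^{n/2^s}$ and $\eta=y^{2^{s'}}$. Any polynomial in $\K[x,y]$ is uniquely a sum
\[
\sum_{i<n/2^s,\ j<2^{s'}}x^iy^j\,Q_{i,j}(\xi,\eta),
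\]
and we call the $Q_{i,j}$ its \emph{components}. If it lies in $\K[x^{n/2^k},y^{2^l}]$ with $k\ge s$ and $l\le s'$, at most $2^{S+k-l}$ components can be non-zero. This number is $2^S$ for $P$ and $G$. It is at most $2^SD$ for each coefficient in $z$ of $H_l$ or of $\hat\rho_l$.

\smallskip\noindent\emph{Evaluation and interpolation.}
Let $\omega=2^{2^S}\in\K$, and consider the grid
\[
\Gamma=\big\{(\omega^i,\omega^j)\ :\ 0\le i<4\cdot2^s,\ \ 0\le j<5n/2^{s'}\big\},\qquad |\Gamma|=20n/2^S .
\]
The components of a polynomial of degrees less than $4n$ in $x$ and $5n$ in $y$ are determined by their values on $\Gamma$. Each of them is evaluated or interpolated in $O(\M(n)/2^S)$ operations. By Lemma~\ref{lem:deg}, we can thus evaluate the components of $P$, and recover $G$ from the values of its components, in $O(\M(n))$ operations.

During the preparation, we evaluate on $\Gamma$ the components of the $d+1$ coefficients in $z$ of each $\hat\rho_l$. The cost is
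\[
O\big(S\,(d+1)\cdot2^SD\cdot\M(n)/2^S\big)=O(D^2\log D\;\M(n)).
\]

Since $\eta$ is a power of $y^{2^{l+1}}$ for every $l<s'$, the splitting $H_l\mapsto(H_l^\ev,H_l^\od)$ is $\K[\xi,\eta,z]$-linear. So the whole recurrence \eqref{eq:rec} can be run modulo $(\xi-\alpha,\eta-\beta)$, separately for each $(\alpha,\beta)\in\Gamma$. We show that this takes $O(2^SD^\kappa\log D)$ operations per point of $\Gamma$, preparation included. The total is then $O(nD^\kappa\log D)$, which is $O(\M(n))$ by \eqref{eq:D0}.

\smallskip\noindent\emph{The case $\kappa=4$.}
One step of \eqref{eq:rec} is a product of dense polynomials in the three variables $x^{b_l}$, $y^{2^{l+1}}$ and $z$, with $N=O(2^SD^2)$ coefficients. It is followed by reductions modulo $\xi-\alpha$, $\eta-\beta$ and $z^D$, which have linear cost. Since $\log N=O(D)$, Kronecker substitution and the $O(N\log N\log\log N)$ algorithm of~\cite{CK} perform the step in $O(2^SD^3\log D)$ operations. There are at most $D$ steps.

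\smallskip\noindent\emph{The case $\kappa=3$.}
By the choice of $\omega$, the elements $\alpha$ and $\beta$ are $2^S$-th powers of known non-zero elements of $\K$. View $H_l$ as a polynomial in $X=x^{b_l}$ and $Y=y^{2^l}$. We represent it by its values, which lie in $\K[z]/(z^D)$, at the solutions of
\[
X^{2^{k(l)-s}}=\alpha,\qquad Y^{2^{s'-l}}=\beta .
\]
These solutions are distinct and lie in $\K^2$, and there are at most $2^SD$ of them. The values of $H_l^\ev$ and $H_l^\od$ at $(X,Y^2)$ are
\[
\frac{H_l(X,Y)+H_l(X,-Y)}2\qquad\text{and}\qquad\frac{H_l(X,Y)-H_l(X,-Y)}{2Y}.
\]
A value of $\hat\rho_l$ is a polynomial in $z$ with at most $d+1$ terms, so multiplication by it modulo $z^D$ costs $O(D\log D)$. Passing from the variable $x^{b_l}$ to its root $x^{b_{l+1}}$ only copies values. Hence one step costs $O(2^SD^2\log D)$.

The values of $\hat\rho_l$ are obtained from its components by $d+1$ scaled Fourier transforms of size at most $2^SD$, which also costs $O(2^SD^2\log D)$. The conversions between components and values for $P$ and $G$ cost $O(S2^S)$. Again there are at most $D$ steps.
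\end{proof}

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
$\underline{\Eval(A,n,D)}$\\[1mm]
\> $P=A(y-1+g(0))$\\
\> {\sf for} each phase $s\le l<s'$, in increasing order, {\sf do}\\
\>\> evaluate the components of $P$ on $\Gamma$\\
\>\> {\sf for} $(\alpha,\beta)\in\Gamma$ {\sf do}\\
\>\>\> run \eqref{eq:rec} modulo $(\xi-\alpha,\eta-\beta)$, then set $z=1$\\
\>\> interpolate the components of $G$\\
\>\> $P=$ remainder of $G\bmod x^n$ by the $(s',s')$-relation\\
\> {\sf return} $P$
\end{tabbing}
\end{minipage}}
\end{center}
\caption{The linear program for $\Eval_n(.,g)$.}\label{fig:algo}
\end{figure}

\begin{theorem}[Composition]\label{thm:comp}
Let $g\in\K[[x]]$ be given modulo $x^n$, and let $D$ be a power of two with $2\le D\le D_0(n)$. In $O(D\log D\;\M(n)\log n)$ operations, one can prepare a linear program of length $O(\M(n)\log n/D)$ for $\Eval_n(.,g)$. The implied constants do not depend on $g$ or $D$. For $D=D_0(n)$, the length is $O(\C(n))$.
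\end{theorem}

\begin{proof}
After padding with zeros, we may assume that $n=2^L$. The program is shown in Figure~\ref{fig:algo}.

Consider one phase and put $b=n/2^{s'}$. By Lemma~\ref{lem:deg}, $G\bmod x^n$ is a polynomial in $X=x^b$ and $T=y^{2^{s'}}$, of degree less than $5b$ in $T$. Its remainder by the $(s',s')$-relation lies in $V_{s'}$ and has the same value as $P$. This division costs $O(\M(n))$. After the last phase, $P$ is an element of $V_L=\K[x]_n$ with value $A(g)$, so the output is correct.

The relations and the $\rho_l$ cost $O(\M(n)L)$. There are $O(L/D)$ phases, so Lemma~\ref{lem:phase} gives both bounds.
\end{proof}

For $D=D_0(n)$, the preparation cost is $O(n\log^{7/3}n\log\log n)$ for both values of $\kappa$. To treat $\nu\ge2$ inputs, choose $D$ within a constant factor of $\min\big(D_0,\sqrt{\nu/\log\nu}\,\big)$. The total cost $O\big((D\log D+\nu/D)\,\M(n)\log n\big)$ is then bounded by \eqref{eq:batch}.

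\subsection{Inverse map}

Lagrange inversion reduces the inverse map to the transposed one.

\begin{proposition}\label{prop:inv}
Let $g$ be given modulo $x^n$, with $n\ge2$ and $g'(0)\ne0$. A linear program of length $\ell$ for $\Eval_n(.,g)$ yields programs of length $\ell+O(\M(n))$ for its transpose, its inverse and its inverse transpose. The additional preparation cost is $O(\M(n))$.
\end{proposition}

\begin{proof}
We may replace $g$ by its truncation. Since $\Eval_n(.,g)=\Eval_n(.,g-g(0))\circ\Shift_{g(0)}$, we may also assume that $g(0)=0$. If $W\equiv\sum_{j<n}a_jg^j$ modulo $x^n$, then
\[
a_j=\operatorname{Res}\frac{Wg'}{g^{j+1}}=[x^{n-1}]\ W\,g'\,(x/g)^n\,g^{n-1-j}.
\]
In other words,
\[
\Eval_n^{-1}(.,g)=\Rev_n\circ\Eval_n^t(.,g)\circ\Rev_n\circ\Mul_n\big(.,g'(x/g)^n\big).
\]
The transposition principle completes the proof.
\end{proof}

\subsection{Removing the precomputation}

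For many series, one composition of size $n$ reduces to $O(r)$ compositions of size $O(n/r)$ that share their inner series. The preparation is then done at the smaller size, where its cost is negligible.

\begin{definition}
A series $g$ is \emph{fast} if, for every $n$, one can prepare in $O(\C(n))$ operations a linear program of length $O(\C(n))$ for $\Eval_n(.,g)$.
\end{definition}

Here $g$ is given by a fixed finite description, such as an equation with initial terms. As with the composition sequences of~\cite{BSS}, the implied constants may depend on this description. If $g$ is fast, applying the program to $A=x$ gives $g\bmod x^n$ in $O(\C(n))$ operations.

\begin{theorem}[Fast series]\label{thm:fast}
The following series are fast:
\begin{enumerate}
\item[(a)] every series algebraic over $\K(x)$;
\item[(b)] $\exp(x)-1$ and $\log(1+x)$;
\item[(c)] every series $g$ with $g(0)=0$, $g'(0)\ne0$ and $g'/g\in\K(x)$.
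\end{enumerate}
Furthermore, if $g$ and $h$ are fast, then so are the following series, whenever they are defined in $\K[[x]]$ (with $a\in\K$ and $k\ge1$ fixed):
\begin{enumerate}
\item[(d)] $h(g)$ when $g(0)=0$, and the reversion of $g$ when $g(0)=0$ and $g'(0)\ne0$;
\item[(e)] $a+g$, $ag$, $g^k$, $g^{1/k}$, $1/g$, $\exp(g)-1$ and $\log(1+g)$.
\end{enumerate}
In particular, every series output by a composition sequence in the sense of~\cite{BSS} is fast.
\end{theorem}

\begin{proof}
For (a)--(c), we may assume that $n$ is a large power of two. Let $D=D_0(n)$, let $r$ be the least power of two with $r\ge D^2\log D$, and let $m=n/r$. By \eqref{eq:D0},
\begin{equation}\label{eq:r}
r\,\M(n)=O(\C(n)).
\end{equation}
Take any series known at precision $m'=O(m)$. By Theorem~\ref{thm:comp}, we can prepare a program of length $O(\C(m))$ for composition with it at size $m'$, at a cost of
\[
O\big(D\log D\;\M(m)\log n\big)=O\big(\M(n)\log n/D\big)=O(\C(n)).
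\]
We call this a \emph{small program}. Running it $O(r)$ times costs $O(r\,\C(m))=O(\C(n))$.

Write $A=\sum_{j<r}B_j(y)\,y^{jm}$ with $B_j\in\K[y]_m$. Once the $B_j(g)\bmod x^n$ are known, Horner's rule in $g^m$ gives $A(g)\bmod x^n$ in $O(r\,\M(n))$ operations. In view of \eqref{eq:r}, for (a) and (b) it suffices to compute $B(g)\bmod x^n$, for $B\in\K[y]_m$, with $O(1)$ runs of fixed small programs and $O(\M(n))$ further operations.

\smallskip\noindent\emph{Algebraic series.}
Let $E\in\K[x,y]$ be irreducible with $E(x,g)=0$. Let $e=\deg_yE$ and $e'=\deg_xE$, and let $\lambda(x)$ be the leading coefficient of $E$ in $y$. Pseudo-division shows that there are polynomials $c_i\in\K[x]$ with
\begin{equation}\label{eq:pseudo}
\lambda^mB(y)\equiv\sum_{i<e}c_i(x)\,y^i\pmod E,\qquad \deg c_i\le me'.
\end{equation}
Fix $x_0\in\K$ such that $E(x_0,y)$ has degree $e$ and is squarefree, and let $\K'$ be its splitting field. This is a fixed finite extension, so computing over $\K'$ changes costs only by a constant factor. The polynomial $E(x_0+t,y)$ has $e$ roots $g_1,\dots,g_e\in\K'[[t]]$, with distinct constant terms. These series, like $g$, can be expanded at precision $N$ in $O(\M(N))$ operations~\cite{KT}.

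Put $m'=m(e'+1)$. Small programs for $g_1,\dots,g_e$ give the $B(g_j)\bmod t^{m'}$. By \eqref{eq:pseudo},
\[
\lambda(x_0+t)^m\,B(g_j)=\sum_{i<e}c_i(x_0+t)\,g_j^i\qquad(1\le j\le e).
\]
The Vandermonde matrix $[g_j^i]$ is invertible over $\K'[[t]]$. We thus recover the $c_i(x_0+t)$ modulo $t^{m'}$ in $O(\M(m))$ operations. Since $\deg c_i<m'$, a shift gives the $c_i$ exactly. Finally, $B(g)=\lambda^{-m}\sum_ic_ig^i$. Computing this modulo $x^n$ requires precision $n+m\operatorname{val}(\lambda)=O(n)$, and costs $O(\M(n))$.

\smallskip\noindent\emph{Exponential.}
Up to a shift of $A$, we may take $g=\exp(x)$. If $B=\sum_{i<m}\beta_iy^i$, then $B(g)=\sum_ks_kx^k/k!$, where
\[
\sum_{k\ge0}s_kx^k=\sum_{i<m}\frac{\beta_i}{1-ix}=\frac{U}{Q},\qquad Q=\prod_{i<m}(1-ix),\quad \deg U<m .
\]
The polynomial $Q$ is computed once, in $O(\M(m)\log m)=O(\C(n))$ operations. One run of a small program gives $s_0,\dots,s_{m-1}$. One product by $Q$ then gives $U$, and one series division gives $s_0,\dots,s_{n-1}$. The case of $\log(1+x)$ follows by reversion, using (d) below.

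\smallskip\noindent\emph{Rational logarithmic derivative.}
The argument is of the divide-and-conquer type used for eigenvectors of structured matrices, as in~\cite{Kei}. Write $xg'/g=p/q$, where $p$ and $q$ have degree at most $e$ and $p(0)=q(0)=1$. The series $g$ is expanded at precision $n$ by one integration and one exponential. Let $\theta=x\,d/dx$ and $\mathcal D=(q/p)\theta$, so that $\mathcal Dg^j=jg^j$. We construct a program for size $2N$ from a program for size $N$.

For $j<N$, write $g^j=f_j+t_j$ with $f_j=g^j\bmod x^N$. Then $(q\theta-jp)t_j=-(q\theta-jp)f_j$. The left side is divisible by $x^N$, and the right side has degree less than $N+e$. Hence
\[
(\mathcal D-j)\,t_j=\sum_{l<e}\beta_{l,j}\,\frac{x^{N+l}}p,
\qquad \beta_{l,j}=j\,[x^{N+l}](pf_j)-[x^{N+l}](q\,\theta f_j).
\]
Expand $x^{N+l}/p=\sum_{i\ge N}c_{l,i}\,g^i$. Since $t_j$ is also a series in the $g^i$ with $i\ge N$, comparing coefficients gives
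\[
t_j=\sum_{i\ge N}\ \sum_{l<e}\frac{c_{l,i}\,\beta_{l,j}}{i-j}\ g^i .
\]
Therefore, for $A=\sum_{j<2N}a_jy^j$,
\[
\Eval_{2N}(A,g)=\Big(\Eval_N(A\bmod y^N,g)+g^N\,\Eval_N(\tilde A,g)\Big)\bmod x^{2N},
\]
where
\[
\tilde A=\sum_{N\le i<2N}\Big(a_i+\sum_{l<e}c_{l,i}\sum_{j<N}\frac{\beta_{l,j}\,a_j}{i-j}\Big)\,y^{i-N}.
\]
Computing $\tilde A$ takes $e$ Toeplitz products. The lengths of the programs thus satisfy $\ell(2N)=2\ell(N)+O(\M(N))$.

It remains to compute the constants. Each $\beta_{l,j}$ is a combination of two linear forms, independent of $j$, evaluated at $f_j$. So all the $\beta_{l,j}$ are given by $2e$ applications of $\Eval_N^t(.,g)$. The vector $(c_{l,N+i})_{i<N}$ is the image of $x^l(x/g)^N/p\bmod x^N$ under $\Eval_N^{-1}(.,g)$. By Proposition~\ref{prop:inv}, one doubling is therefore prepared in $O(\ell(N)+\M(N))$ operations.

Starting from a small program at $N=m$, we obtain $\ell(n)=r\,\ell(m)+O(\M(n)\log r)=O(\C(n))$. The preparation costs of the doublings are bounded by a geometric series of sum $O(\C(n))$.

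\smallskip\noindent\emph{Closure properties.}
If $g(0)=0$, then $\Eval_n(.,h(g))=\Eval_n(.,g)\circ\Eval_n(.,h)$. If moreover $g'(0)\ne0$, the map associated with the reversion of $g$ is $\Eval_n^{-1}(.,g)$. Together with Proposition~\ref{prop:inv}, this proves (d). The last two cases of (e) follow from (b) and (d).

The other cases of (e) follow from the associativity rules of \cite[\S2.2]{BSS}. For $a+g$, $ag$ and $g^k$, compose $g$ with $A(x+a)$, $A(ax)$ and $A(x^k)$ respectively. For $1/g$, use $A(1/g)=g^{1-n}\,\Rev_n(A)(g)$. For $g^{1/k}$, write $A=\sum_{i<k}x^iA_i(x^k)$ and use $A(g^{1/k})=\sum_{i<k}g^{i/k}A_i(g)$. Each rule takes $O(1)$ compositions with $g$ at size $O(n)$, and $O(\M(n))$ other operations.

Finally, a composition sequence is by definition a finite sequence of the operations in (e), applied to the series $x$.
\end{proof}

\section{Change of Basis}\label{sec:basis}

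\subsection{Main theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\K$ have characteristic zero, and let $f,g,h,u,v\in\K[[z]]$ be such that
\begin{itemize}
\item $g(0)h(0)=0$, and $g'(0)$, $h'(0)$, $u(0)$, $v(0)$ are non-zero;
\item no coefficient of $f$ is zero.
\end{itemize}
Let $\F=u(x)\,v(t)\,f\big(g(x)h(t)\big)$. The following bounds hold for the map $\Eval_n(.,\F,t)$ and for its inverse.
\begin{enumerate}
\item[(i)] Suppose that $g$ and $h$ are fast, and that $f$, $u$, $v$ can be computed modulo $z^n$ in time $\T(n)$. Then the map can be applied in $O(\T(n)+\C(n))$ operations, with no precomputation.
\item[(ii)] Suppose that $g$ and $h$ are arbitrary, and that the five series are given modulo $z^n$. After a precomputation of $O(n\log^{7/3}n\log\log n)$ operations, the map can be applied to any vector in $O(\C(n))$ operations.
\item[(iii)] In the setting of (ii), the map can be applied to $\nu\ge2$ vectors in a total of $O\big(\sqrt{\nu\log\nu}\;\M(n)\log n+\nu\,\C(n)\big)$ operations, precomputation included.
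\end{enumerate}
\end{theorem}

\begin{proof}
We use the factorization of \cite[Thm.~3]{BSS}. One of $g$ and $h$ has positive valuation. Hence, for $i,j<n$, the coefficient of $x^it^j$ in $f(g(x)h(t))$ is $\sum_{k<n}f_k\,([x^i]g^k)\,([t^j]h^k)$. If $\Delta$ is the diagonal map with entries $f_0,\dots,f_{n-1}$, this gives
\[
\Eval_n(.,\F,t)=\Mul_n(.,u)\circ\Eval_n(.,g)\circ\Delta\circ\Eval_n^t(.,h)\circ\Mul_n^t(.,v).
\]
By the hypotheses, all five factors are invertible. The first, third and fifth factors and their inverses cost $O(\M(n))$, once $f$, $u$ and $v$ are known modulo $z^n$. By Proposition~\ref{prop:inv}, the other two factors and their inverses reduce to programs for $\Eval_n(.,g)$ and $\Eval_n(.,h)$.

In case (i), these programs exist by the definition of fast series. In cases (ii) and (iii), they are given by Theorem~\ref{thm:comp}, with the two choices of $D$ described after its proof.
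\end{proof}

By Theorem~\ref{thm:fast}, statement (i) applies whenever the main theorem of~\cite{BSS} does. It lowers the cost whenever the composition sequences contain an exponential or a logarithm. When they contain neither, the bound $O(\T(n)+\M(n))$ of~\cite{BSS} remains the better one.

\subsection{Change of basis}

Suppose that $\F=\sum_jP_j(x)\,t^j$ with $\deg P_j=j$. Then $\Eval_n(.,\F,t)$ sends the coordinates of a polynomial in the basis $(P_j)_{j<n}$ to its monomial coefficients.

\begin{corollary}\label{cor:basis}
If such a generating series $\F$ satisfies the hypotheses of Theorem~\ref{thm:main}, then the conversions between $(P_j)_{j<n}$ and $(x^j)_{j<n}$, in both directions, satisfy the bounds (i)--(iii), under the respective assumptions.
\end{corollary}

A Sheffer sequence~\cite{Roman} has an exponential generating series $v(t)\exp(xh(t))$, with $v(0)\ne0$, $h(0)=0$ and $h'(0)\ne0$. Up to a diagonal scaling, it is the case $u=1$, $f=\exp$ and $g=x$. So (ii) and (iii) apply to every Sheffer sequence, and (i) applies as soon as $h$ is fast.

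\section{Applications}\label{sec:app}

Table~\ref{tab:app} lists families whose conversions cost $O(\C(n))$ with no precomputation. The parameters are fixed, and are such that the family is a basis.

The first four rows contain the ten families of \cite[Table~4]{BSS}. As observed there, their series $f$, $u$ and $v$ are computed in $O(\M(n))$ operations. Their series $g$ is linear, and their series $h$ is fast by parts (a), (b) and (e) of Theorem~\ref{thm:fast}.

The last two rows are Sheffer sequences with $v=1$~\cite{Roman}. For the Abel polynomials, $t\exp(at)$ is fast by (c). For the Gould polynomials, $\exp(at)(\exp(bt)-1)$ is the composition of $z(1+z)^{a/b}$, which is fast by (c), with $\exp(bt)-1$. In both cases $h$ is then fast by (d).

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
polynomials & $h(t)$\\
\hline
Falling factorial, Bernoulli (2nd kind), Narumi, Peters & $\log(1+t)$\\
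Poisson--Charlier & $\log(1+t/a)$\\
Bell, actuarial & $\exp(t)-1$\\
Meixner, Meixner--Pollaczek, Krawtchouk & $\log\big((1-at)/(1-bt)\big)$\\
Abel & reversion of $t\exp(at)$\\
Gould & reversion of $\exp(at)(\exp(bt)-1)$
\end{tabular}
\caption{Polynomials with conversion in $O(\C(n))$, without precomputation.}\label{tab:app}
\end{table}

The same bound holds for any Sheffer sequence whose series $h$ is algebraic and whose series $v$ can be expanded in $O(\C(n))$ operations. No expression of $h$ by radicals is required.

\section{Discussion}

For $\kappa=3$, each of the $\log n$ steps costs about $\M(n)/D+nD^2$, which explains the exponent $5/3$. One factor $D$ in the second term comes from the enlarged set of monomials, and the other from the counter. Removing either would give the exponent $3/2$.

The preparation evaluates about $\log n$ multipliers of size $n$, so it costs at least as much as the algorithm of~\cite{KL}. Whether a single composition with an arbitrary series can be done in $o(\M(n)\log n)$ operations remains open. It is also open whether the $O(\M(n))$ bound of~\cite{BSS} extends to exponentials and logarithms. Our results count field operations only; we have not implemented the algorithms, and we make no claim on coefficient growth or numerical stability.

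\begin{thebibliography}{99}\small

\bibitem{BM} A.~Bostan and R.~Mori. A simple and fast algorithm for computing the $N$-th term of a linearly recurrent sequence. In \emph{SOSA 2021}, pages 118--132.

\bibitem{BSS} A.~Bostan, B.~Salvy, and \'E.~Schost. Power series composition and change of basis. In \emph{ISSAC'08}, pages 269--276. arXiv:0804.2337.

\bibitem{BS} A.~Bostan and \'E.~Schost. Polynomial evaluation and interpolation on special sets of points. \emph{J. Complexity}, 21(4):420--446, 2005.

\bibitem{BK} R.~P. Brent and H.~T. Kung. Fast algorithms for manipulating formal power series. \emph{J. ACM}, 25(4):581--595, 1978.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{CK} D.~G. Cantor and E.~Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Informatica}, 28(7):693--701, 1991.

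\bibitem{GG} J.~von~zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, 3rd edition, 2013.

\bibitem{Ger} J.~Gerhard. Modular algorithms for polynomial basis conversion and greatest factorial factorization. In \emph{RWCA'00}, pages 125--141.

\bibitem{Hoe02} J.~van~der Hoeven. Relax, but don't be too lazy. \emph{J. Symbolic Comput.}, 34(6):479--542, 2002.

\bibitem{Hoe10} J.~van~der Hoeven. Newton's method and FFT trading. \emph{J. Symbolic Comput.}, 45(8):857--878, 2010.

\bibitem{Hoe16} J.~van~der Hoeven. Faster Chinese remaindering. Technical report, HAL, 2016.

\bibitem{HL} J.~van~der Hoeven and G.~Lecerf. Amortized bivariate multi-point evaluation. In \emph{ISSAC'21}.

\bibitem{Kei} J.~Keiner. Computing with expansions in Gegenbauer polynomials. \emph{SIAM J. Sci. Comput.}, 31(3):2151--2171, 2009.

\bibitem{KL} Y.~Kinoshita and B.~Li. Power series composition in near-linear time. In \emph{FOCS 2024}. arXiv:2404.05177.

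\bibitem{KT} H.~T. Kung and J.~F. Traub. All algebraic functions can be computed fast. \emph{J. ACM}, 25(2):245--260, 1978.

\bibitem{LS} G.~Lecerf and \'E.~Schost. Fast multivariate power series multiplication in characteristic zero. \emph{SADIO Electronic Journal}, 5(1):1--10, 2003.

\bibitem{NRS} V.~Neiger, J.~Rosenkilde, and G.~Solomatov. Generic bivariate multi-point evaluation, interpolation and modular composition with precomputation. In \emph{ISSAC'20}, pages 388--395.

\bibitem{OAI} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, September 2026.

\bibitem{Roman} S.~Roman. \emph{The Umbral Calculus}. Dover, 2005.

\bibitem{YL} Z.~Yao and S.~Liu. A numerical refinement of an exact discrete Fourier transform bound. arXiv:2611.01257, 2026.

\end{thebibliography}

\end{document}
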